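# A short proof of an existence theorem for systems of vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main existence theorem of Lin and Hsu for systems of vector quasi-equilibrium problems. The setting is theirs: an arbitrary index set, convex subsets of Hausdorff locally convex spaces, compact convex-valued constraint maps, and their continuity, diagonal and quasiconvexity assumptions. Their quasiconcavity assumption is not needed. One application of Kakutani's theorem on a polytope replaces both the KKM theorem and Himmelberg's theorem. Applications to quasi-saddle points and to mathematical programs with equilibrium constraint are included.

**Keywords** Vector quasi-equilibrium problem · Kakutani fixed point theorem · Abstract economy · Quasi-saddle point · Equilibrium constraint

## 1 Introduction

Given a convex set $X$ and a real function $f$ on $X\times X$, the equilibrium problem of Blum and Oettli [2] asks for a point $\bar x$ at which $f(\bar x,\cdot)$ is nonnegative. Lin and Hsu [12] studied systems of such problems with multivalued data, moving cones and constraints that depend on the unknown.

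Let $I$ be an index set. For $i\in I$, let $X_i$ and $Y_i$ be nonempty convex subsets of Hausdorff locally convex spaces, and let $Z_i$ be a real topological vector space. Put $X=\prod_i X_i$ and $Y=\prod_iY_i$. Consider multivalued maps
$$A_i:X\times Y\multimap X_i,\quad T_i:X\multimap Y_i,\quad C_i:X_i\multimap Z_i,\quad g_i:X_i\times Y_i\times Y_i\multimap Z_i,$$
where the values of $C_i$ are convex cones. We seek $(\bar x,\bar y)\in X\times Y$ such that, for every $i$, we have $\bar x_i\in A_i(\bar x,\bar y)$, $\bar y_i\in T_i(\bar x)$ and a prescribed one of the following relations:

(1) $g_i(\bar x_i,\bar y_i,v)\subseteq C_i(\bar x_i)$ for all $v\in T_i(\bar x)$;

(2) $g_i(\bar x_i,\bar y_i,v)\cap C_i(\bar x_i)\ne\emptyset$ for all $v\in T_i(\bar x)$;

(3) $g_i(\bar x_i,\bar y_i,v)\cap(-\operatorname{int}C_i(\bar x_i))=\emptyset$ for all $v\in T_i(\bar x)$;

(4) $g_i(\bar x_i,\bar y_i,v)\not\subseteq-\operatorname{int}C_i(\bar x_i)$ for all $v\in T_i(\bar x)$.

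The main result of [12], its Theorem 3.1, concerns problem (1). Its proof has two levels. First $x$ is frozen, and the solution set $H_i(x)$ of the $i$th subproblem is shown to be nonempty by Fan's KKM theorem [3]. Then $H_i$ is shown to be convex-valued, by a quasiconcavity assumption, and upper semicontinuous, so that Himmelberg's theorem [7] applies.

Another known route to results of this kind passes through abstract economies (see Lin, Chen and Ansari [11] and Patriche [14]). It moves the difficulty into an infinite-dimensional equilibrium theorem, typically an extension of that of Shafer and Sonnenschein [16] (see [9, 17, 18] for such extensions). Tan and Yuan [17], for instance, combine an existence theorem for qualitative games with an approximation method of Ionescu Tulcea.

In Sect. 3 we prove the theorem of Lin and Hsu directly from Kakutani's finite-dimensional theorem. No subproblem is solved and no solution map is studied, so the quasiconcavity assumption drops out. With the appropriate semicontinuity and nondegeneracy assumptions, the same argument solves problems (2)–(4). Sect. 4 contains two applications.

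The ingredients have known sources. Theorem 3.1 below is a theorem of Shafer–Sonnenschein type, and we claim no novelty for its statement. Covering a compact set by neighbourhoods on which some player has a secure improvement is a method from discontinuous games, used by Reny [15] and by McLennan, Monteiro and Tourky [13] (see also [1, 6]). Requiring improvement on an open set and leaving the player free elsewhere goes back to Gale and Mas-Colell [4]. Reduction to Kakutani's theorem by a finite net is the device of Glicksberg [5] and Himmelberg [7].

Our contribution is the way these are combined. We cover only the fixed point set of the constraints, and afterwards choose a net adapted to that cover. A single approximate fixed point then completes the proof.

## 2 Preliminaries

All topological spaces are Hausdorff and all vector spaces are real. We write $\operatorname{co}$ for the convex hull.

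A multivalued map $\Psi:Q\multimap Z$ is *upper semicontinuous* (u.s.c.) if $\{q:\Psi(q)\subseteq O\}$ is open for every open $O\subseteq Z$. It is *lower semicontinuous* (l.s.c.) if $\{q:\Psi(q)\cap O\neq\emptyset\}$ is open for every such $O$, and *continuous* if it is both. It is *closed* if its graph is closed, and *compact* if all its values lie in one compact subset of $Z$.

Besides Tychonoff's product theorem, we use three elementary facts. Subsets of topological vector spaces are regular. An u.s.c. map with closed values in a regular space is closed. If $K$ is compact, the projection $Q\times K\to Q$ sends closed sets to closed sets.

**Definition 2.1** [12] Let $Q$ be a convex set and $C$ a convex cone in a vector space $Z$. A map $\Psi:Q\multimap Z$ is *$C$-quasiconvex* if, whenever $v$ lies on the segment joining $v^1,v^2\in Q$, the inclusion $\Psi(v^r)\subseteq\Psi(v)+C$ holds for at least one $r\in\{1,2\}$.

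**Theorem 2.1** (Kakutani [10]) *Let $\Delta$ be a nonempty compact convex set in a finite-dimensional space. Every u.s.c. map $\Phi:\Delta\multimap\Delta$ with nonempty closed convex values has a point $z\in\Phi(z)$.*

**Lemma 2.1** *Let $\Psi,\Gamma:Q\multimap Z$, where $\Gamma$ is closed.*

(a) *If $\Psi$ is l.s.c., then $\{q:\Psi(q)\not\subseteq\Gamma(q)\}$ is open.*

(b) *If $\Psi$ is u.s.c. with compact values, then $\{q:\Psi(q)\cap\Gamma(q)=\emptyset\}$ is open.*

*Proof* Since $\Gamma$ is closed, a compact set disjoint from $\Gamma(q)$ has an open neighbourhood $O$ that is disjoint from $\Gamma(q')$ for all $q'$ near $q$. For (a), apply this to one point of $\Psi(q)\setminus\Gamma(q)$; then $\Psi(q')$ meets $O$ for $q'$ near $q$. For (b), apply it to $\Psi(q)$; then $\Psi(q')\subseteq O$ for $q'$ near $q$. □

Only part (a) is needed for the main theorem.

## 3 Existence results for systems of generalized vector quasi-equilibrium problems

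The argument is easiest to read when $(x,y)$ is written as one variable $z$. In the application, $P_j(z)$ will be the set of points $v$ at which the required relation fails.

**Theorem 3.1** *Let $W=\prod_{j\in J}W_j$, where each $W_j$ is a nonempty convex subset of a locally convex space $E_j$, and let $J_0\subseteq J$. Assume that*

(i) *for $j\in J$, $G_j:W\multimap W_j$ is compact and u.s.c., with nonempty closed convex values;*

(ii) *for $j\in J_0$, $G_j$ is also l.s.c., $P_j:W\multimap W_j$ has open graph in $W\times W_j$, and $z_j\notin\operatorname{co}P_j(z)$ for all $z\in W$.*

*Then some $z\in W$ satisfies $z_j\in G_j(z)$ for all $j\in J$ and $G_j(z)\cap P_j(z)=\emptyset$ for all $j\in J_0$.*

*Proof* Each $G_j$ is closed, hence so is $G(z)=\prod_jG_j(z)$. The values of $G$ are nonempty and convex, and lie in a compact set $K\subseteq W$. Thus $F=\{z:z\in G(z)\}$ is compact, possibly empty. Suppose that the conclusion is false.

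*Step 1: a finite cover.* For each $a\in F$ there are $j\in J_0$ and $v\in G_j(a)\cap P_j(a)$. By (ii), $v$ has an open neighbourhood in $W_j$ that lies in $P_j(z)$ and meets $G_j(z)$ for all $z$ near $a$. By regularity and compactness, $F$ is therefore covered by open sets $U_1,\dots,U_n\subseteq W$ ($n\ge0$), with indices $j_k\in J_0$ and sets $B_k\subseteq W_{j_k}$, such that
$$B_k\subseteq P_{j_k}(z)\quad\text{and}\quad B_k\cap G_{j_k}(z)\ne\emptyset\qquad\text{for all }z\in\overline{U_k}.\tag{3.1}$$
Closures are taken in $W$. Put $U=\bigcup_kU_k$.

*Step 2: a finite net.* There is a closed convex neighbourhood $V$ of $0$ in $\prod_jE_j$ such that, for $z\in W$,
$$z\in G(z)+V\ \Longrightarrow\ z\in U.\tag{3.2}$$
Otherwise there would be nets $z^\alpha\in W\setminus U$ and $w^\alpha\in G(z^\alpha)$ with $z^\alpha-w^\alpha\to0$. A cluster point of $(w^\alpha)$ in $K$ would then lie in $F\setminus U=\emptyset$.

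Partition the compact set $K$ into finitely many pieces $D$ with $D-D\subseteq V$. For each $k$, split the pieces further according to whether the $j_k$th coordinate lies in $B_k$. Let $M$ consist of one point from each nonempty piece.

*Step 3: a fixed point.* Call $m\in M$ *admissible at* $z\in W$ if

(A) $m\in G(z)+V$, and

(B) for every $k$ with $z\in U_k$, there is $l$ with $j_l=j_k$, $z\in\overline{U_l}$ and $m_{j_l}\in B_l$.

Every $z$ has an admissible point. Indeed, for each $j$ in the set $\{j_k:z\in U_k\}$, choose one $l$ with $j_l=j$ and $z\in U_l$, and use (3.1) to choose $w_j\in B_l\cap G_j(z)$. For the other $j$, choose any $w_j\in G_j(z)$. Then $w\in G(z)$ satisfies (B), so the point of $M$ in the same piece as $w$ satisfies (A) and (B).

For fixed $m$, the set of $z$ at which $m$ is admissible is closed. Condition (A) defines the projection of the closed set $\{(z,w)\in W\times K:w\in G(z),\ m-w\in V\}$. Condition (B) defines a set built from the closed sets $W\setminus U_k$ and $\overline{U_l}$ by finite unions and intersections. Since $M$ is finite, the map
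$$\Phi(z)=\operatorname{co}\{m\in M:m\text{ is admissible at }z\}$$
satisfies $\Phi(z')\subseteq\Phi(z)$ for all $z'$ near $z$, and so is u.s.c. Theorem 2.1, on the polytope $\operatorname{co}M\subseteq W$, gives a point $z\in\Phi(z)$.

As $G(z)+V$ is convex, (A) gives $z\in G(z)+V$. By (3.2), $z\in U_k$ for some $k$. By (B) and (3.1), every $m$ admissible at $z$ has $m_{j_k}\in P_{j_k}(z)$. Hence $z_{j_k}\in\operatorname{co}P_{j_k}(z)$, contrary to (ii). □

We now return to the notation of Sect. 1 and obtain the main theorem.

**Theorem 3.2** *Assume that, for every $i\in I$,*

(i) *$A_i$ is compact and u.s.c., $T_i$ is compact and continuous, and both have nonempty closed convex values;*

(ii) *$C_i$ is closed and its values are nonempty convex cones;*

(iii) *for all $(x_i,y_i)$, we have $g_i(x_i,y_i,y_i)\subseteq C_i(x_i)$, and $g_i(x_i,y_i,\cdot)$ is $C_i(x_i)$-quasiconvex;*

(iv) *$g_i$ is l.s.c.*

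*Then problem (1) has a solution.*

*Proof* Put
$$P_i(x,y)=\{v\in Y_i:g_i(x_i,y_i,v)\not\subseteq C_i(x_i)\}.$$
This map has open graph by Lemma 2.1(a), and $y_i\notin P_i(x,y)$ by (iii). Its values are convex: if $v\notin P_i(x,y)$ lies between $v^1$ and $v^2$, then for some $r$,
$$g_i(x_i,y_i,v^r)\subseteq g_i(x_i,y_i,v)+C_i(x_i)\subseteq C_i(x_i),$$
so $v^r\notin P_i(x,y)$. Apply Theorem 3.1 to $W=X\times Y$, with $J$ the disjoint union of two copies of $I$. The constraint maps are the $A_i$ on the first copy and the $T_i$ on the second, and $J_0$ is the second copy. □

**Remark 3.1** Theorem 3.1 of [12] is Theorem 3.2 with two further assumptions: that $X_i$ and $Y_i$ are closed, and that $g_i(x_i,\cdot,v)$ is "$C_i(x_i)$-quasiconcave-like". The latter serves there to make $H_i(x)$ convex, which can fail under our hypotheses. For example, take one index, let $X$ be a point, and put $T\equiv Y=[-1,1]$, $C\equiv[0,\infty)$ and $g(x,y,v)=\{y(y-v)\}$. Then Theorem 3.2 applies, and $H(x)=\{-1,0,1\}$.

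**Remark 3.2** For $J_0=\emptyset$, Theorem 3.1 is Himmelberg's theorem, and the argument above is a version of its usual finite-net proof. Thus the equilibrium conditions cost only Step 1, the splitting of the pieces and condition (B), beyond a proof of one of the two tools used in [12].

**Corollary 3.1** *Assume (i)–(iii) of Theorem 3.2, and put $\Gamma_i(x_i)=Z_i\setminus(-\operatorname{int}C_i(x_i))$.*

(a) *If every $g_i$ is u.s.c. with nonempty compact values, then problem (2) has a solution.*

(b) *Suppose that every $\Gamma_i$ is closed (for example, u.s.c.) and that $C_i(x_i)\ne Z_i$ for all $i$ and $x_i$. If every $g_i$ is l.s.c., then problem (3) has a solution. If every $g_i$ is u.s.c. with nonempty compact values, then problem (4) has a solution.*

*Proof* Let $P_i'(x,y)$ be the set of $v\in Y_i$ at which the relation in question fails. For problems (2), (3) and (4), failure means $g_i\cap C_i=\emptyset$, $g_i\not\subseteq\Gamma_i$ and $g_i\cap\Gamma_i=\emptyset$, respectively. So $P_i'$ has open graph by Lemma 2.1.

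A convex cone $C$ that meets $-\operatorname{int}C$ has $0$ as an interior point and is the whole space. Hence $C_i(x_i)\subseteq\Gamma_i(x_i)$ in (b). In all three cases, $P_i'(x,y)$ therefore lies in the set $P_i(x,y)$ of the preceding proof. That set is convex and omits $y_i$, by (ii) and (iii) alone. Apply Theorem 3.1 as before, with $P_i'$ in place of $P_i$. □

These statements correspond to Theorems 3.5, 3.6 and 3.3 of [12], with no convexity or concavity assumption on the second argument of $g_i$. The conditions $C_i(x_i)\ne Z_i$ for (3) and $g_i\neq\emptyset$ for (4) are tacit there. They cannot simply be omitted: consider $C_i\equiv Z_i$ with $g_i\equiv\{0\}$ for (3), and $g_i\equiv\emptyset$ for (4).

The next result treats simultaneous problems. Its condition (ii) is the strong type I diagonal quasiconvexity of [8].

**Corollary 3.2** *In addition to the hypotheses of Theorem 3.2, assume that, for every $i\in I$,*

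(i) *$A_i$ and $f_i:X_i\times Y_i\times X_i\multimap Z_i$ are l.s.c.;*

(ii) *whenever $y_i\in Y_i$, $\Lambda\subseteq X_i$ is finite and $x_i\in\operatorname{co}\Lambda$, some $u\in\Lambda$ satisfies $f_i(x_i,y_i,u)\subseteq C_i(x_i)$.*

*Then problem (1) has a solution $(\bar x,\bar y)$ that also satisfies*
$$f_i(\bar x_i,\bar y_i,u)\subseteq C_i(\bar x_i)\qquad\text{for all }i\in I\text{ and }u\in A_i(\bar x,\bar y).$$

*Proof* In the proof of Theorem 3.2 take $J_0=J$. To the index $i$ of the first copy attach the map $(x,y)\mapsto\{u\in X_i:f_i(x_i,y_i,u)\not\subseteq C_i(x_i)\}$. Its graph is open by Lemma 2.1(a), and (ii) says that the convex hull of its value omits $x_i$. □

This contains Corollary 3.1 of [12], which also requires $f_i$ to be convex in its first argument and $C_i$ to be concave.

## 4 Applications to quasi-saddle point problems and mathematical programs with equilibrium constraint

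The first application is Theorem 4.1 of [12] without the assumption that the payoff is affine in its first argument.

**Theorem 4.1** *Assume (i) and (ii) of Theorem 3.2. For every $i\in I$, let $A_i$ and $\varphi_i:X_i\times Y_i\to Z_i$ be continuous, and assume that*

(i) *$-\varphi_i(x_i,\cdot)$ is $C_i(x_i)$-quasiconvex for every $x_i\in X_i$;*

(ii) *whenever $y_i\in Y_i$, $\Lambda\subseteq X_i$ is finite and $x_i\in\operatorname{co}\Lambda$, some $u\in\Lambda$ satisfies $\varphi_i(u,y_i)-\varphi_i(x_i,y_i)\in C_i(x_i)$.*

*Then there is $(\bar x,\bar y)$ such that, for every $i$, we have $\bar x_i\in A_i(\bar x,\bar y)$, $\bar y_i\in T_i(\bar x)$ and*
$$\varphi_i(u,\bar y_i)-\varphi_i(\bar x_i,\bar y_i)\in C_i(\bar x_i)\quad\text{for all }u\in A_i(\bar x,\bar y),$$
$$\varphi_i(\bar x_i,\bar y_i)-\varphi_i(\bar x_i,v)\in C_i(\bar x_i)\quad\text{for all }v\in T_i(\bar x).$$

*Proof* Each $C_i(x_i)$ is a nonempty closed cone and so contains $0$. Hence Corollary 3.2 applies to
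$$f_i(x_i,y_i,u)=\{\varphi_i(u,y_i)-\varphi_i(x_i,y_i)\},\qquad g_i(x_i,y_i,v)=\{\varphi_i(x_i,y_i)-\varphi_i(x_i,v)\}.\qquad\square$$

**Theorem 4.2** *Under the hypotheses of Theorem 3.2, Corollary 3.1 or Corollary 3.2, let $\Sigma$ be the solution set of the corresponding problem. Then $\Sigma$ is nonempty and compact. In particular, every lower semicontinuous real function on $X\times Y$ attains its minimum on $\Sigma$.*

*Proof* Nonemptiness has been proved. In the notation of Theorem 3.1, $\Sigma$ is obtained from the compact set $F$ by removing the sets $\{z:G_j(z)\cap P_j(z)\ne\emptyset\}$, $j\in J_0$. These are open by the argument at the start of Step 1. □
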